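# Average Optimality from Finite Horizons in Denumerable Nonhomogeneous Markov Decision Processes: A Necessary and Sufficient Condition with No Mixing Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study nonhomogeneous Markov decision processes with countably many states, finite action sets and bounded rewards, under the lower limit of expected average reward. Accumulation points of finite horizon optima are known to be average optimal when the process is weakly ergodic at a sufficient rate. We remove the rate by modifying the finite horizon problem and admitting randomized Markov strategies; examples show that both changes are needed. Every accumulation point of the modified solutions is average optimal whenever no finite initial segment of play lowers the optimal value. Moreover, some finite horizon rule has only average optimal accumulation points, for all bounded rewards, if and only if the transitions satisfy a reachability condition weaker than weak ergodicity. Under that condition a forward algorithm fixes each policy of an average optimal strategy from finitely many stages of data, with no uniqueness assumption.

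---

A nonhomogeneous decision problem has infinitely many stages of data, and a solution procedure can read only finitely many at a time. Hopp, Bean and Smith [1987] therefore proposed accumulation points of finite horizon optima, now called *algorithmic optima*, as infinite horizon solutions. Bean, Lasserre and Smith [1989, Theorem 5] proved that these are average optimal in denumerable state problems. They assume finite action sets, bounded rewards, finitely many successors for each state, and a rate of weak ergodicity: the coefficients of ergodicity from stage $k$ onward must sum to $o(k)$, uniformly over strategies.

Park, Bean and Smith [1993] went on to study convergence of the optimal average values. Schochetman and Smith [1998] obtained average optimality from state reachability in deterministic problems. Wachs, Schochetman and Smith [2011] carried this approach to Markov decision processes by treating state distributions as deterministic states and requiring approximate reachability. Cao [2021] gives optimality conditions based on the meeting of sample paths. Stettner [2025] solves the Bellman equation on Polish state spaces. He assumes that products of one step coefficients of ergodicity vanish and that their sums, weighted by the spans of the rewards, are uniformly bounded.

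The existence theorems in this line produce deterministic Markov optima. No such theorem can hold under weak ergodicity alone, because Example 2 below is weakly ergodic and has no best deterministic Markov strategy. We ask instead for the exact condition under which finite horizon solutions of any kind lead to average optimality. For countable states, finite action sets and bounded rewards, we prove the following.

* Accumulation points of certain *hedged* finite horizon solutions are average optimal whenever no finite initial segment lowers the optimal value (Theorem 5). In particular, weak ergodicity suffices, with no rate and no restriction on successors.
* A coefficient $\kappa$ of the transition data determines, within a factor of six, the least worst case loss of any finite horizon rule (Theorems 6 and 9). Zero loss is possible exactly when $\kappa=0$ (Theorem 7).
* For unmodified algorithmic optima, the rate condition can be replaced by a weaker one that needs no ergodicity (Theorem 8). This contains the theorem of Bean, Lasserre and Smith.

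Several ingredients have precedents. Approximate reachability of distributions comes from Wachs, Schochetman and Smith. The term *recoverable* is borrowed from Ryabko and Hutter [2008], who work with pathwise rewards in a learning problem. They use recoverability for the upper limit of the average, and assume recovery with $o(k)$ loss to control the limit itself. Averaging staggered finite horizon plans is a device from online optimization; see Lin, Liu, Wierman and Andrew [2012].

Section 1 defines the model and the hedged solutions. Section 2 proves sufficiency and necessity. Section 3 gives the forward algorithm, and Section 4 concludes.

## 1. Problem Statement

### 1.1 Notation

A *system* consists of a countable state space, an initial distribution $\nu$, a finite nonempty action set for each state and each stage $n=0,1,\ldots$, and transition probabilities $p_n(i'\mid i,a)$. We fix a default action in each action set. A *reward* is an array $r=(r_n(i,a))$ with $|r_n(i,a)|\le\bar R$, where $0<\bar R<\infty$. Strategies may be randomized and history dependent. The set of deterministic Markov strategies is $X$. The norm $\|\cdot\|$ is the $\ell^1$ norm.

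The *flow* of a strategy is the array $q=(q_n)$, where $q_n(i,a)$ is the probability of state $i$ and action $a$ at stage $n$. Let $\mu_n(q)$ be the state marginal of $q_n$. Then

$$\mu_0(q)=\nu,\qquad \mu_{n+1}(q)(i')=\sum_{i,a}q_n(i,a)\,p_n(i'\mid i,a).\tag{1}$$

Conversely, every nonnegative solution of (1) is the flow of a Markov strategy $\pi^q$. It chooses $a$ with probability $q_n(i,a)/\mu_n(q)(i)$, and takes the default action when the denominator is zero (Derman and Strauch [1966]). We may therefore work with the set $Q$ of flows, under the metric $\rho(q,y)=\sum_n2^{-n}\|q_n-y_n\|$. Put

$$V_n(q)=\sum_{l<n}\langle q_l,r_l\rangle,\qquad \phi_n(q)=\frac{V_n(q)}n,\qquad J(q)=\liminf_{n\to\infty}\phi_n(q),\qquad g=\sup_{q\in Q}J(q).$$

Each $\phi_n$ is affine and continuous, and $J$ is concave. A flow $q$, or its strategy $\pi^q$, is *average optimal* if $J(q)=g$. The comparison is thus with all strategies.

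Let $Q_k(q)$ be the set of flows that agree with $q$ at stages $0,\ldots,k-1$. All its members have state distribution $\mu_k(q)$ at stage $k$. Let $q\oplus_k y\in Q_k(q)$ be the flow obtained by using $\pi^q$ before stage $k$ and $\pi^y$ from then on.

**Lemma 1:** (a) The sets $Q$ and $Q_k(q)$ are convex and compact. The flow of a Markov strategy depends continuously on its action probabilities, in the product topology.

(b) For $n\ge k$ we have $\|(q\oplus_ky)_n-y_n\|\le\|\mu_k(q)-\mu_k(y)\|$. Hence, for all $n\ge1$,

$$|\phi_n(q\oplus_ky)-\phi_n(y)|\le\bar R\left(\frac{2k}{n}+\|\mu_k(q)-\mu_k(y)\|\right).\tag{2}$$

**Proof:** Convexity follows from (1). Suppose the action probabilities converge pointwise and the distributions $\mu_n$ converge in norm. Then the $q_n$ converge pointwise, and so in norm by Scheffé's lemma. A stochastic kernel does not increase $\ell^1$ distance, so the $\mu_{n+1}$ converge in norm. Continuity follows by induction. Thus $Q$ is a continuous image of a product of finite dimensional simplices, and $Q_k(q)$ is closed in $Q$.

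In (b), the same kernels act on both flows from stage $k$ onward. Each earlier stage contributes at most $2\bar R$ to the difference in total reward. ∎

### 1.2 Finite Horizon Rules

**Definition:** A *finite horizon rule* $F$ assigns to each reward $r$ and each $N$ a flow $F_N(r)$ that depends on $r$ only through $r_0,\ldots,r_{N-1}$. Its *loss* $\lambda(F)$ is the supremum of $g-J(q)$ over all rewards $r$ bounded by $\bar R$ and all accumulation points $q$ of $\{F_N(r)\}$.

A rule is allowed to know $\bar R$ and the whole system. The classical rule selects a member of $X$ maximizing $V_N$; by backward induction this is also a maximum over $Q$. Since $X$ is compact, Lemma 1 shows that the accumulation points of such selections are the flows of the algorithmic optima.

Our rule attends to intermediate horizons as well as the last one. For $1\le j\le N$ let

$$G_j(N)=\max_{q\in Q}\ \min_{j\le n\le N}\phi_n(q),\qquad G_j=\sup_{q\in Q}\ \inf_{n\ge j}\phi_n(q).$$

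**Lemma 2:** The supremum $G_j$ is attained, $G_j(N)\downarrow G_j$ as $N\to\infty$, and $G_j\uparrow g$ as $j\to\infty$.

**Proof:** The numbers $G_j(N)$ decrease to some $c\ge G_j$. The compact sets $\{q:\phi_n(q)\ge c\text{ for }j\le n\le N\}$ are nonempty and nested. A common point shows that $c=G_j$ and attains it. Finally, $\sup_jG_j=\sup_q\sup_j\inf_{n\ge j}\phi_n(q)=g$. ∎

**Definition:** Fix $N$. Let $k_1=0$, and let $q^0$ be the flow of the default actions. For $j=1,\ldots,N$, let $k_{j+1}$ be the least integer $t>k_j$ for which some $z\in Q_{k_j}(q^{j-1})$ satisfies

$$\phi_n(z)\ge G_j(N)-\frac1j\qquad\text{for all }n\text{ with }t\le n\le N.\tag{3}$$

Let $z^j$ be any such $z$, and put $q^j=(z^1+\cdots+z^j)/j$. We call $q^N$ a *hedged solution* for horizon $N$. An accumulation point of hedged solutions as $N\to\infty$ is a *hedged optimum*.

Condition (3) is empty when $t>N$, so the construction is always possible. Its constraints are linear and involve only the first $N$ stages. Any way of making the choices from these data gives a finite horizon rule. Hedged optima exist by Lemma 1.

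Each plan $z^j$ leaves the current average at stage $k_j$ and reaches its target as early as it can. It may do badly in the meantime. These bad intervals do not overlap, so at most one plan is in transition at any horizon.

## 2. Reachability and Average Optimality

Algorithmic optima can be poor, as a bounded version of an example of Ross [1968] shows. Start in state 1. In state $i$, either stay and earn $1-1/i$, or move to $i+1$ and earn 0. The state at which a finite horizon optimum stops tends to infinity with the horizon. The algorithmic optimum therefore climbs forever and earns 0, although $g=1$. Theorem 5 will show that every hedged optimum earns 1. We first see that weak ergodicity does not prevent such failures.

### 2.1 Weak Ergodicity and Reachability

For a Markov strategy $\pi$, let $T_k^n(\pi)$ be the transition matrix from stage $k$ to stage $n$. The Hajnal coefficient $\tau_1(T)$ is half the supremum of the $\ell^1$ distances between rows of $T$. The system is *weakly ergodic* if $\tau_1(T_k^n(x))\to0$ as $n\to\infty$, for every $k$ and every $x\in X$.

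**Example 1** (the classical rule fails). There are two states, and the process starts in state 1. Put $b_1=0$, $L_j=j(b_j+1)$ and $b_{j+1}=b_j+1+(j+1)L_j$. At stage $b_j$ the reward is 0, and the decision maker selects the state to be occupied for the next $(j+1)L_j$ stages. At stage $b_{j+1}$ the state is reset to 1, so the system is weakly ergodic.

Within this block, state 1 pays 0 for $L_j$ stages and then 1 for $jL_j$ stages. State 2 pays $1-1/j$ throughout. The totals are $jL_j$ and $(j-1/j)L_j$, so an algorithmic optimum always selects state 1. Its average at horizon $b_j+1+L_j$ is at most $1/(j+1)$, and so $J=0$. Always selecting state 2 gives $J=1$.

**Example 2** (no member of $X$ is best). The states are $0$ and the pairs $(c,\text{new})$ and $(c,\text{old})$, for labels $c=1,2,\ldots$. The process starts in 0. Time is divided into epochs. Epoch $j$ consists of an opening stage followed by $j$ periods, each $j$ times as long as all the time preceding it.

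At the opening stage, the decision maker in state 0 chooses a label $c\le j$ and moves to $(c,\text{new})$. At the last stage of the epoch, either state with label $c$ moves to $0$ or to $(c,\text{old})$, with probability $1/2$ each. All other transitions leave the state unchanged. The last transition matrix of each epoch has $\tau_1\le1/2$. Since $\tau_1$ is submultiplicative, the system is weakly ergodic.

In period $m$ of any epoch, $(c,\text{new})$ pays $-1/c+\mathbf 1\{c=m\}$ and $(c,\text{old})$ pays $-1/c-\mathbf 1\{c=m\}$. All other rewards are 0.

A member of $X$ is a sequence of labels $c_j$. If $c_j=c$ eventually, the masses of $(c,\text{new})$ and $(c,\text{old})$ during the periods both tend to $1/2$, and $J=-1/c$. If $c_j\ne c_{j-1}$, consider period $c_{j-1}$ of epoch $j$. There $(c_{j-1},\text{old})$ has mass at least $1/4$ and $(c_{j-1},\text{new})$ has none, so the expected reward is at most $-1/4$. Infinitely many changes therefore give $J\le-1/4$. The supremum of $J$ over $X$ is 0, and it is not attained.

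Weak ergodicity asks every strategy to forget the past. We need only that the decision maker be able to undo it. For $n\ge k$ define

$$e_{k,n}(q,y)=\min_{z\in Q_k(q)}\|\mu_n(z)-\mu_n(y)\|,\qquad \kappa(k,n)=\sup_{q,y\in Q}e_{k,n}(q,y).$$

**Lemma 3:** As $n\to\infty$, $\kappa(k,n)$ decreases to a limit $\kappa(k)$. There are $q,y\in Q$ such that $e_{k,n}(q,y)\ge\kappa(k)$ for all $n\ge k$.

**Proof:** Replacing $z$ by $z\oplus_ny$ and using Lemma 1(b) shows that $e_{k,n}$ is nonincreasing in $n$. Replacing $z$ by $q'\oplus_kz$, and arguing symmetrically, shows that

$$|e_{k,n}(q,y)-e_{k,n}(q',y')|\le\|\mu_k(q)-\mu_k(q')\|+\|\mu_n(y)-\mu_n(y')\|.$$

So $e_{k,n}$ is continuous on $Q\times Q$. The sets $\{e_{k,n}\ge\kappa(k)\}$ are therefore compact, nonempty and nested, and have a common point. ∎

We call $\kappa=\sup_k\kappa(k)$ the *coefficient of reachability*.

### 2.2 Assumptions

Each result below states which of these assumptions it uses.

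**(A1)** *Recoverability:* $\sup\{J(z):z\in Q_k(q)\}=g$ for all $k$ and all $q\in Q$.

**(A2)** *Reachability:* $\kappa=0$.

**(A3)** The system is weakly ergodic.

**(A4)** The numbers $A_k=\sup_{x\in X}\sum_{n\ge k}\tau_1(T_k^n(x))$ are finite, and $A_k=o(k)$.

Only (A1) involves the reward. By Lemma 3, (A2) says that after any initial segment one can eventually come arbitrarily close to the state distribution of any given strategy. The time needed is unrestricted. Assumption (A4) is the rate condition of Bean, Lasserre and Smith.

**Lemma 4:** (A4) implies (A3), (A3) implies (A2), and (A2) implies (A1) for every reward.

**Proof:** The first implication is immediate. For the second, let $\pi$ be a Markov strategy. Draw $x\in X$ by sampling its actions from $\pi$, independently over stages and states. Then $T_k^n(\pi)=E\,T_k^n(x)$. Hence, for any distributions $\mu$ and $\mu'$,

$$\|(\mu-\mu')T_k^n(\pi)\|\le2E\,\tau_1(T_k^n(x)).\tag{4}$$

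Under (A3) the right side tends to zero by dominated convergence. Taking $\pi=\pi^y$ and $z=q\oplus_ky$ gives $e_{k,n}(q,y)\to0$ for every pair $q,y$. Lemma 3 then gives $\kappa=0$.

Now assume (A2), and fix $k,q,y$ and $\epsilon>0$. Choose $n\ge k$ and $z\in Q_k(q)$ with $\|\mu_n(z)-\mu_n(y)\|\le\epsilon$. Then $z\oplus_ny\in Q_k(q)$, and (2) gives $J(z\oplus_ny)\ge J(y)-\bar R\epsilon$. This proves (A1). ∎

None of the implications reverses. Example 1 satisfies (A3) but not (A4). A two state system in which the action is the next state satisfies (A2) but not (A3). The Ross example satisfies (A1) but not (A2).

### 2.3 Average Optimality

**Theorem 5:** Under (A1), every hedged optimum is average optimal. In particular, in a weakly ergodic system every bounded reward has an average optimal randomized Markov strategy.

**Proof:** Write $k_j(N)$, $z^j(N)$ and $q^j(N)$ for the objects constructed at horizon $N$. Suppose $q^N(N)\to q^*$ along a subsequence. By a diagonal argument we may assume that along it, for every $j$,

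$$z^j(N)\to z^j,\qquad k_j(N)\to k_j\in\{0,1,\ldots,\infty\}.$$

Then $q^j(N)\to q^j=(z^1+\cdots+z^j)/j$. The flow $q^0$ does not depend on $N$.

We first show by induction that every $k_j$ is finite. We have $k_1=0$. Suppose $k_j<\infty$, so that $k_j(N)=k_j$ for large $N$, and put $\epsilon=1/(4j)$. By (A1) there are $y\in Q_{k_j}(q^{j-1})$ and $t>k_j$ such that

$$\phi_n(y)\ge g-\epsilon\quad\text{and}\quad 2\bar Rk_j/n\le\epsilon\qquad\text{for all }n\ge t.$$

Note that $\mu_{k_j}(y)=\mu_{k_j}(q^{j-1})$. Using this and Lemma 2, we have for large $N$

$$\bar R\,\|\mu_{k_j}(q^{j-1}(N))-\mu_{k_j}(y)\|\le\epsilon,\qquad G_j(N)\le g+\epsilon.$$

For such $N$ and all $n\ge t$, inequality (2) gives

$$\phi_n\big(q^{j-1}(N)\oplus_{k_j}y\big)\ge g-3\epsilon\ge G_j(N)-\frac1j.$$

Minimality of $k_{j+1}(N)$ yields $k_{j+1}(N)\le t$. Thus $k_{j+1}<\infty$.

The $k_j$ are therefore strictly increasing integers. Passing to the limit in (3), for each fixed $n$, gives

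$$\phi_n(z^j)\ge G_j-\frac1j\qquad\text{for all }n\ge k_{j+1}.\tag{5}$$

Next, $q^l(N)$ is a convex combination of $q^{l-1}(N)$ and $z^l(N)$, so it agrees with $q^{l-1}(N)$ before stage $k_l(N)$. It follows that $q^N(N)$ agrees with $q^j(N)$ before stage $k_{j+1}(N)$. In the limit, $q^*$ agrees with $q^j$ before stage $k_{j+1}$.

Let $k_j<n\le k_{j+1}$. Inequality (5) applies at horizon $n$ to each of $z^1,\ldots,z^{j-1}$. Hence

$$\phi_n(q^*)=\frac1j\sum_{l=1}^j\phi_n(z^l)\ge\frac1j\sum_{l=1}^{j-1}\Big(G_l-\frac1l\Big)-\frac{\bar R}{j}.$$

By Lemma 2 the right side tends to $g$. So $J(q^*)=g$. The last assertion follows from Lemma 4. ∎

**Remark:** Under (A3), inequality (4) shows that the average reward of a Markov strategy does not depend on the initial distribution. Markov strategies generate all flows from any initial state. Hence $\pi^{q^*}$ is then average optimal from all initial states simultaneously.

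### 2.4 Necessity of Reachability

We use the following form of the Hahn–Banach theorem. If $v\in\ell^1$ is at distance at least $\delta>0$ from a nonempty convex set $C$, there is an $f$ with $\|f\|_\infty\le1$ and $\langle v-c,f\rangle\ge\delta$ for all $c\in C$.

**Theorem 6:** In any system, every finite horizon rule $F$ has loss $\lambda(F)\ge\bar R\kappa/6$.

**Proof:** By scaling we may take $\bar R=3$. Fix $k$, and write $\lambda=\lambda(F)$ and $\delta=\kappa(k)$. We must show that $\lambda\ge\delta/2$, so we may assume $\lambda<\delta$. Superscripts on $J$ and $g$ will indicate the reward. We construct two rewards, depending only on stage and state, and then alternate them.

Take $q,y$ from Lemma 3. For $n\ge k$, separate $\mu_n(y)$ from the convex set $\{\mu_n(z):z\in Q_k(q)\}$. This gives $f_n$ with $\|f_n\|_\infty\le1$ and

$$\langle\mu_n(y)-\mu_n(z),f_n\rangle\ge\delta\qquad\text{for all }z\in Q_k(q).$$

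Put $f_n=0$ for $n<k$. For the reward $f$,

$$J^f(z)\le g^f-\delta\qquad\text{for all }z\in Q_k(q).\tag{6}$$

Let $C_0=\{z\in Q:J^f(z)\ge g^f-\lambda\}$, and let $C$ be its closure. These sets are convex. They are nonempty because they contain the accumulation points of $\{F_N(f)\}$. For $z\in C_0$ and $n\ge k$ we have $q\oplus_nz\in Q_k(q)$. By (6), and by (2) with reward bound 1,

$$g^f-\delta\ge J^f(q\oplus_nz)\ge g^f-\lambda-\|\mu_n(q)-\mu_n(z)\|.$$

Thus $\|\mu_n(q)-\mu_n(z)\|\ge\delta-\lambda$ on $C_0$, and by continuity on $C$. A second separation gives, for each $n\ge k$, a function $h_n$ with $\|h_n\|_\infty\le1$ and

$$\langle\mu_n(q)-\mu_n(z),h_n\rangle\ge\delta-\lambda\qquad\text{for all }z\in C.$$

Put $f'_n=h_n-\langle\mu_n(q),h_n\rangle-1$, which is bounded by 3. Under $f'_n$ the flow $q$ earns exactly $-1$, while every $z\in C$ earns at most $-1-(\delta-\lambda)$.

We now define a reward $r$ in blocks, starting with $t_1=0$. Suppose $r$ has been defined before stage $t_m$, and let $\tilde r$ continue it with $f$ forever. Changing finitely many stages does not affect $J$, so every accumulation point of $\{F_N(\tilde r)\}$ lies in $C$. By compactness there is $N_m>\max\{t_m,k\}$ with $\rho(F_{N_m}(\tilde r),C)<1/m$. Set $t_{m+1}=(m+1)N_m$ and

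$$r_n=f_n\quad(t_m\le n<N_m),\qquad r_n=f'_n\quad(N_m\le n<t_{m+1}).$$

Since $r$ and $\tilde r$ agree before stage $N_m$, we have $F_{N_m}(r)=F_{N_m}(\tilde r)$. So $\{F_N(r)\}$ has an accumulation point $z\in C$. At horizon $t_{m+1}$, the reward $f'$ has been used in at least a fraction $m/(m+1)$ of the stages. Hence $J^r(z)\le-1-(\delta-\lambda)$. The flow $q$ earns at least $-1$ at every stage, so $g^r\ge-1$. Therefore $\lambda\ge\delta-\lambda$. ∎

**Theorem 7:** For any system the following are equivalent.

(a) $\kappa=0$.

(b) Assumption (A1) holds for every reward.

(c) For every reward, every hedged optimum is average optimal.

(d) There is a finite horizon rule all of whose accumulation points are average optimal, for every reward.

**Proof:** Lemma 4 gives (a)⇒(b), and Theorem 5 gives (b)⇒(c). Hedged solutions form a finite horizon rule, so (c)⇒(d). Theorem 6 gives (d)⇒(a). ∎

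### 2.5 Unmodified Algorithmic Optima

Example 1 shows that the classical rule needs more than weak ergodicity. It is enough that the past of one strategy can be joined cheaply to the future of another. Define

$$D_k=\sup_{N\ge k}\ \sup_{q,y\in Q}\ \min_{z\in Q}\left[\sum_{n<k}\|z_n-q_n\|+\sum_{k\le n<N}\|z_n-y_n\|\right].$$

Let $\Lambda_k(r)$ be the supremum of $V_k(q)-V_k(y)$ over all $q\in Q$, all $N\ge k$ and all maximizers $y$ of $V_N$. It is the most that a finite horizon optimum gives up in its first $k$ stages.

**Theorem 8:** (a) In any system, $\Lambda_k(r)\le\bar RD_k$ and $D_k\le2A_k$.

(b) If $D_k=o(k)$, every algorithmic optimum is average optimal. This holds in particular under (A4).

(c) $\Lambda_k(r)=o(k)$ for every reward if and only if $D_k=o(k)$.

**Proof:** (a) Let $y$ maximize $V_N$, let $q\in Q$, and let $z$ attain the minimum in the definition of $D_k$. Then

$$V_N(y)\ge V_N(z)\ge V_k(q)+V_N(y)-V_k(y)-\bar RD_k,$$

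which is the first inequality. For the second, take $z=q\oplus_ky$ and sum (4) over $n\ge k$ with $\pi=\pi^y$.

(b) By continuity of $V_k$, the flow $q^*$ of an algorithmic optimum satisfies $V_k(q^*)\ge V_k(q)-\bar RD_k$ for all $q$ and $k$. Since $D_k/k\to0$, this gives $J(q^*)\ge J(q)$.

(c) One direction follows from (a). For the other, scale so that $\bar R=1$ and suppose $D_k\ne o(k)$. Put $N_0=0$. We can choose $\epsilon\in(0,1]$, integers $N_{m-1}<k_m\le N_m$ with $N_{m-1}=o(k_m)$, and flows $q^m,y^m$ for which the minimum defining $D_{k_m}$, with $N=N_m$, is at least $\epsilon k_m$.

Apply separation in the $\ell^1$ space of the first $N_m$ stages. It gives stage rewards bounded by 1 whose expected totals, $U_m$ over stages $n<k_m$ and $W_m$ over stages $k_m\le n<N_m$, satisfy

$$U_m(z)+W_m(z)\le U_m(q^m)+W_m(y^m)-\epsilon k_m\qquad\text{for all }z\in Q.\tag{7}$$

On stages $N_{m-1}\le n<N_m$, let $r$ equal these rewards, multiplied by $\epsilon/4$ when $n<k_m$. Uniformly on $Q$,

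$$V_{k_m}=\tfrac\epsilon4U_m+o(k_m),\qquad V_{N_m}=\tfrac\epsilon4U_m+W_m+o(k_m).$$

Let $z$ maximize $V_{N_m}$. Comparing $z$ with $y^m$ and using $|U_m|\le k_m$ gives

$$W_m(z)\ge W_m(y^m)-\epsilon k_m/2-o(k_m).$$

By (7), $U_m(z)\le U_m(q^m)-\epsilon k_m/2+o(k_m)$. Hence $\Lambda_{k_m}(r)\ge\epsilon^2k_m/8-o(k_m)$. ∎

The hypothesis of (b) is strictly weaker than (A4). In the two state system where the action is the next state, altering stage $k-1$ alone joins any $q$ to any $y$. So $D_k\le2$, although $A_k=\infty$.

Part (c) characterizes the uniform estimate on finite horizon optima. We do not claim that $D_k=o(k)$ is necessary for the weaker conclusion in (b).

## 3. A Forward Algorithm

### 3.1 Algorithm Statement

Theorem 5 gives no signal that an early policy has become final. The numbers $\kappa(k,n)$ supply one. Fix $\theta\ge\kappa$; under (A2) or (A3), take $\theta=0$.

Let $s_1=0$. Given $s_j$, let $u_j$ be the first integer $n>s_j$ with

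$$\kappa(s_j,n)\le\theta+1/j,\tag{8}$$

and put $s_{j+1}=ju_j$. The search stops by Lemma 3, and it uses only transition data before stage $u_j$. The $s_j$ are strictly increasing.

**Step 0:** Let $q^0$ be the flow of the default actions. Set $j=1$.

**Step 1:** Put $H_j=s_{(j+1)^2}$. Using the data before stage $H_j$, choose $z^j\in Q_{s_j}(q^{j-1})$ to maximize

$$\min\{\phi_n(z):s_{j+1}\le n\le H_j\}.$$

Let $z^j$ use the default actions from stage $H_j$ onward.

**Step 2:** Put $q^j=(1-1/j)q^{j-1}+z^j/j$. Adopt the policies of $\pi^{q^j}$ for stages $s_j\le n<s_{j+1}$. Increase $j$ by one and return to Step 1.

### 3.2 Validity of the Algorithm

**Theorem 9:** In any system, with $\theta\ge\kappa$, the iterates converge to a flow $q^\infty$ that agrees with $q^j$ before stage $s_{j+1}$, and

$$J(q^\infty)\ge g-\bar R\theta.$$

In particular, under (A2) and with $\theta=0$, the adopted policies form an average optimal strategy, and each is fixed after finitely many stages of data have been read.

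**Proof:** Since $q^j\in Q_{s_j}(q^{j-1})$, the stages before $s_{j+1}$ never change after iteration $j$. This gives convergence.

Let $y$ attain $G_j$. By (8) there is $z\in Q_{s_j}(q^{j-1})$ with $\|\mu_{u_j}(z)-\mu_{u_j}(y)\|\le\theta+1/j$. The flow $z\oplus_{u_j}y$ also lies in $Q_{s_j}(q^{j-1})$. For $n\ge s_{j+1}$ we have $n\ge j$ and $2u_j/n\le2/j$. So (2) and the optimality of $z^j$ give

$$\phi_n(z^j)\ge G_j-\bar R(\theta+3/j)\qquad\text{for }s_{j+1}\le n\le H_j.\tag{9}$$

Now let $s_j<n\le s_{j+1}$, so that $\phi_n(q^\infty)=\frac1j\sum_{l\le j}\phi_n(z^l)$. If $\sqrt j\le l<j$, then $s_{l+1}\le n\le H_l$, and (9) applies to $z^l$. By Lemma 2 the resulting lower bounds tend to $g-\bar R\theta$ as $j\to\infty$, uniformly over these $l$. At most $\sqrt j+1$ terms remain, and each is at least $-\bar R$. Hence $J(q^\infty)\ge g-\bar R\theta$. ∎

**Corollary 10:** In any system,

$$\frac{\bar R\kappa}{6}\le\inf_F\lambda(F)\le\bar R\kappa,$$

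where the infimum is over all finite horizon rules.

**Proof:** The lower bound is Theorem 6. For the upper bound, take $\theta=\kappa$. Let $F_N(r)$ be the last iterate $q^j$ with $H_j\le N$, or $q^0$ if there is none, and apply Theorem 9. ∎

Suppose $\nu$ has finite support and each state and action has finitely many successors. Then only finitely many states can be occupied before any given stage, and Step 1 is a finite linear program. The function $e_{k,n}$ is jointly convex, and flows over finitely many stages are convex combinations of finitely many deterministic ones. So $\kappa(k,n)$ is the largest of finitely many linear programming values, and each iteration is a finite computation.

## 4. Summary and Conclusions

With countably many states, finite action sets and bounded rewards, no rate of ergodicity is needed to obtain average optimal strategies from finite horizon problems. Hedged optima are average optimal in every recoverable problem. A rule that succeeds for all rewards exists exactly when $\kappa=0$, and a forward algorithm then fixes each policy after a finite lookahead.

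Under weak ergodicity alone one must in general give up both the classical finite horizon objective and deterministic Markov strategies. Both can be kept when $D_k=o(k)$. All results concern the lower limit of expected average reward, and we make no claim that the lookahead of the algorithm is the shortest possible.

## REFERENCES

Bean, J., J. Lasserre and R. Smith [1989], "Denumerable State Nonhomogeneous Markov Decision Processes," Technical Report 89-15, Department of Industrial and Operations Engineering, The University of Michigan.

Cao, X.-R. [2021], **Foundations of Average-Cost Nonhomogeneous Controlled Markov Chains**, Springer.

Derman, C. and R. Strauch [1966], "A Note on Memoryless Rules for Controlling Sequential Control Processes," **Annals of Mathematical Statistics**, Vol. 37, pp. 276-278.

Hopp, W., J. Bean and R. Smith [1987], "A New Optimality Criterion for Nonhomogeneous Markov Decision Processes," **Operations Research**, Vol. 35, pp. 875-883.

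Lin, M., Z. Liu, A. Wierman and L. Andrew [2012], "Online Algorithms for Geographical Load Balancing," **Proceedings of the International Green Computing Conference**.

Park, Y., J. Bean and R. Smith [1993], "Optimal Average Value Convergence in Nonhomogeneous Markov Decision Processes," **Journal of Mathematical Analysis and Applications**, Vol. 179, pp. 525-536.

Ross, S. [1968], "Non-Discounted Denumerable Markovian Decision Models," **Annals of Mathematical Statistics**, Vol. 39, pp. 412-423.

Ryabko, D. and M. Hutter [2008], "On the Possibility of Learning in Reactive Environments with Arbitrary Dependence," arXiv:0810.5636.

Schochetman, I. and R. Smith [1998], "Existence and Discovery of Average Optimal Solutions in Deterministic Infinite Horizon Optimization," **Mathematics of Operations Research**, Vol. 23, pp. 416-432.

Stettner, Ł. [2025], "Long Run Control of Nonhomogeneous Markov Processes," arXiv:2506.15542.

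Wachs, A., I. Schochetman and R. Smith [2011], "Average Optimality in Nonhomogeneous Infinite Horizon Markov Decision Processes," **Mathematics of Operations Research**, Vol. 36, pp. 147-164.
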